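\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\def\eps{\epsilon}
\def\ul{\underline}
\def\ol{\overline}
\def\x{\mathbf{x}}
\def\w{\mathbf{w}}
\def\bv{\mathbf{v}}
\def\e{\mathbf{e}}
\def\W{\mathbf{W}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\unif}{unif}

\title{On the Convergence of Interval Bound Propagation Training\\ up to the Optimal Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interval Bound Propagation (IBP) underlies most methods for training certifiably robust networks. Its existing convergence guarantee covers two-layer networks, at perturbation radii that vanish polynomially in the sample size and the dimension. We prove that IBP training can converge at every radius at which a robust classifier exists, that is, up to half the $\ell_\infty$ distance between the classes. We give a data-independent random initialization of a three-layer ReLU network from which gradient descent on the logistic IBP loss, with a linear warm-up of the radius, reaches zero certified training error with high probability. The width and the number of steps are polynomial in the sample size, the dimension and the inverse separation gap. We also show that fixed features can require exponential width at such radii, and that Gaussian networks of any depth collapse without a warm-up.
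\end{abstract}

\section{Introduction}

Small perturbations of the input can change the prediction of a neural network~\cite{szegedy}. \textbf{Certified robust training} addresses this by minimizing a provable upper bound on the loss over all perturbations in an $\ell_\infty$ ball of radius $\eps$. The most widely used bound is Interval Bound Propagation (IBP)~\cite{mirman18,gowal}, which passes one interval per neuron through the network. In practice it is applied to deep networks, and the radius is raised gradually from $0$ to $\eps$ during training.

There is a simple limit on what any such method can achieve. Let $\Delta$ be the smallest $\ell_\infty$ distance between two training inputs with different labels. A classifier with zero robust training error exists if and only if $\eps<\Delta/2$. On common image datasets $\Delta/2$ exceeds the radii used in benchmarks~\cite{yang}, yet certified errors at those radii remain high~\cite{shi}. This raises the question of whether gradient descent on the IBP loss can reach the limit at all.

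Wang, Shi, Gu and Hsieh~\cite{wang} gave the first convergence theorem for IBP training. For $n$ examples in dimension $d$, it applies to two-layer networks when $\eps=O(\delta^2\lambda_0^2/(d^{2.5}n^3))$, where $\delta$ is the failure probability and $\lambda_0$ is the least eigenvalue of a Gram matrix. They left three problems open: to relax the condition on $\eps$, to account for $\eps$ scheduling, and to treat deeper networks.

In this paper, we show that one more layer and a schedule remove the small-radius condition, given a suitable initialization. Our contributions are as follows:
\begin{itemize}
\item We prove that IBP training of a three-layer ReLU network converges to zero certified error \emph{for every $\eps<\Delta/2$}, with polynomial width and in polynomially many steps (Theorem~\ref{thm:main}). The labels are arbitrary, no eigenvalue condition is needed, and both full batches and minibatches are allowed. The radius cannot be increased and the depth cannot be reduced. The result extends to any greater depth with all layers trained (Corollary~\ref{cor:all}).
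\item We prove that scheduling changes what training can reach. Without it, Gaussian networks of any depth and polynomial width never certify both classes once $\eps\gg\sqrt{\log(nd)/d}$ (Theorem~\ref{thm:collapse}). With it, the model of~\cite{wang} converges at every radius at which a robust linear separator exists (Theorem~\ref{thm:linear}).
\item We prove that feature learning is necessary. Data-independent features can require width $2^{\Omega(n)}$ on datasets covered by our main theorem (Theorem~\ref{thm:frozen}).
\end{itemize}
The initialization in Theorem~\ref{thm:main} is designed for the purpose and is not the usual Gaussian one. The loss and the optimizer are the standard ones.

\paragraph{Notation}
Vectors and matrices are in boldface, $\e_1,\dots,\e_d$ is the standard basis, $[n]=\{1,\dots,n\}$, and $\sigma(z)=\max(z,0)$. The letter $C$ denotes a sufficiently large absolute constant, and $\tilde O$ hides logarithmic factors. The depth of a network is its number of affine layers.

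\section{Related Work}

\subsection{Certified Robust Training}
Shi et al.~\cite{shi} observed that IBP training depends on the initialization and the warm-up, and that it tends to make neurons inactive. Mao et al.~\cite{mao} studied how it tightens interval bounds. On expressiveness, interval-certified networks are universal approximators~\cite{baader,wangz}, while Mirman et al.~\cite{mirman21} proved limitations that are strongest for one hidden layer. Small robust classifiers of separated data have been constructed from $\ell_\infty$-distance neurons~\cite{zhangb} and from ReLU neurons~\cite{egosi,kim}. These constructions set the weights from the data and do not show that training finds them.

\subsection{Convergence of Standard and Robust Training}
The analysis in~\cite{wang} adapts that of Du et al.~\cite{du}, in which every neuron stays close to its initialization. Adversarial training has been studied in the same regime~\cite{gao,zhangy}, without certificates. Theorem~\ref{thm:collapse} shows that, for Gaussian networks, this regime cannot give IBP certificates at large radii. Our proof of Theorem~\ref{thm:linear} uses the margin argument of~\cite{brutzkus,ji}. Theorem~\ref{thm:frozen} is in the spirit of lower bounds for random features~\cite{yehudai}, but concerns fitting a finite training set.

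\subsection{Training from Designed Initializations}
Gradient methods on specially built networks can simulate general learning algorithms~\cite{abbe}. Those simulations use the ordinary forward pass and give no interval certificate. Closest to our mechanism are the data traps of Feng and Tram\`er~\cite{feng}, which build on~\cite{fowl}. There, one large gradient step on a nonnegative input shuts a ReLU down permanently, for the purpose of a privacy attack. We use this effect to carry out Valiant's elimination rule for conjunctions~\cite{valiant}, and we break ties between examples at random, as in the isolation lemma~\cite{mvv}. The new steps are to let the $\eps$ schedule assign examples to groups of neurons, and to show that the IBP gradient preserves the resulting certificates as the radius grows.

\section{Preliminaries}

\subsection{Neural Networks}
\label{sec:network}
The training set is $\{(\x_i,y_i)\}_{i=1}^n$ with $\x_i\in\mathbb{R}^d$ and $y_i\in\{\pm1\}$. We consider a three-layer ReLU network whose first hidden layer is divided into $2n$ \emph{blocks} of $k$ neurons:
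\begin{equation}
\begin{gathered}
f(\x)=\sum_{r=1}^{2n}a_r\psi_r(g_r(\x)),\qquad
g_r(\x)=\sum_{q=1}^k\sigma(\w_{rq}^\top\x+c_{rq}),\\
\psi_r(g)=A\,\sigma(b-g)-\sigma(g-\tau_r).
\end{gathered}
\label{eq:network}
\end{equation}
Here $A>0$, $a_r=1$ for $r\le n$, and $a_r=-1$ for $r>n$. The hidden layers have widths $2nk$ and $4n$. We call $\sigma(b-g_r)$ the \emph{match unit} and $\sigma(g_r-\tau_r)$ the \emph{trigger unit} of block $r$, and we reserve the word \emph{neuron} for the first layer.

Given a resolution $\gamma\in(0,1/4]$, set $b=\gamma/4$ and $R=25d/\gamma$. We draw independently
\[
\w_{rq}\sim\unif\{\pm\e_1,\dots,\pm\e_d\},\qquad c_{rq}\sim\unif[-R,R],\qquad \tau_r\sim\unif[\tau^-,\tau^+],
\]
where $\tau^-=k(R/4+\gamma/8)$ and $\tau^+=k(R/4+3\gamma/16)$. This uses neither the inputs nor the labels. As in~\cite{wang}, we train the first layer, whose parameters we denote by $\theta$. Corollary~\ref{cor:all} treats training of all layers.

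\subsection{Certified Robust Training}
Let $\eps\in(0,1]$ be the target radius, and let $B_i(s)$ be the closed $\ell_\infty$ ball of radius $s$ around $\x_i$. We adopt the normalization of~\cite{wang}, which can be arranged by shifting and scaling without changing $\eps/\Delta$.
\begin{assumption}
\label{asp:range}
$\x_i\in[\eps,1]^d$ for all $i$. In particular, $B_i(s)\subseteq[0,2]^d$ for $s\le\eps$.
\end{assumption}
\begin{assumption}
\label{asp:sep}
We have $\gamma\le\eps$ and $\|\x_i-\x_j\|_\infty\ge\gamma$ for all $i\ne j$. If $y_i\ne y_j$, then $\|\x_i-\x_j\|_\infty\ge2\eps+\gamma$.
\end{assumption}
For distinct inputs, Assumption~\ref{asp:sep} holds with some $\gamma>0$ exactly when $\eps<\Delta/2$.

At radius $s$, IBP bounds the pre-activation of a neuron $(\w,c)$ by $\w^\top\x_i+c\pm s\|\w\|_1$. These are its maximum and minimum on $B_i(s)$, and we call them its \emph{upper} and \emph{lower bound} on example $i$. Applying $\sigma$ and summing over block $r$ gives bounds $\ol g_{ri}$ and $\ul g_{ri}$ on $g_r$. Propagating through the other two layers gives the IBP lower bound on $y_if$:
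\begin{equation}
\ul u_i=\sum_{r:\,a_r=y_i}\psi_r(\ol g_{ri})-\sum_{r:\,a_r\ne y_i}\psi_r(\ul g_{ri}).
\label{eq:u}
\end{equation}
Example $i$ is \textbf{certified} if $\ul u_i>0$. The IBP robust loss is $\ol L=\sum_i l(\ul u_i)$, where $l(u)=\log(1+e^{-u})$. We write $p_i=-l'(\ul u_i)=1/(1+e^{\ul u_i})$.

\subsection{Gradient Descent with Scheduling}
\label{sec:gd}
A \emph{schedule of length $T$} satisfies $\eps_0=0$, $0\le\eps_{t+1}-\eps_t\le1/T$, and $\eps_t=\eps$ for $t\ge T$. The linear warm-up $\eps_t=\eps\min(t/T,1)$ is an example. The batches $I_t\subseteq[n]$ are arbitrary, provided that any $E$ consecutive batches together contain every example. Full-batch training has $E=1$, and reshuffled minibatch training has $E\le2n$. Step $t$ is
\begin{equation}
\theta(t+1)=\theta(t)-\eta\sum_{i\in I_t}\nabla_\theta\, l\big(\ul u_i(\theta(t),\eps_t)\big).
\label{eq:gd}
\end{equation}
Gradients are computed by backpropagation. At each occurrence, any $\sigma'(0)\in\{0,1\}$ and any $\sign(0)\in[-1,1]$ may be used. An argument $t$, as in $\ul u_i(t)$, means evaluation at $\theta(t)$ and radius $\eps_t$.

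\section{Convergence Analysis for IBP Training}

Our main theorem is the following.
\begin{theorem}[Convergence up to the Optimal Radius]
\label{thm:main}
Let Assumptions~\ref{asp:range} and~\ref{asp:sep} hold, and let $\delta\in(0,1)$. Initialize the network as in Section~\ref{sec:network}, and suppose that $\eta\ge3R$ and
\[
k\ge\frac{Cd^2}{\gamma^4}\log\frac{nd}{\gamma\delta},\qquad
A\ge\frac{10^6d^2n^4k^2E}{\gamma\delta}+\frac4\gamma\log(\eta T),\qquad
T\ge20dkEA.
\]
Then, with probability at least $1-\delta$, the following holds for every schedule and batch sequence as in Section~\ref{sec:gd}. At every time $t$ with $\eps_t\ge\gamma$, all examples are certified at radius $\eps_t$, and $\ol L(t)\le1/(2T)$. In particular, the certified training error at radius $\eps$ is zero for all $t\ge T$.
\end{theorem}

The conditions can be met with width $\tilde O(nd^2/\gamma^4)$ and $T=\tilde O(n^4d^9E^2/(\gamma^{13}\delta))$. We have not optimized the exponents. No classifier is robust for $\eps\ge\Delta/2$, so the range of radii is the best possible. Appendix~\ref{ap:xor} gives a four-point dataset on which no two-layer network is certified, and on which our network fails without the schedule.

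The proof follows the geometry of each block. As $\eps_t$ grows, $\ol g_{ri}$ rises until the trigger unit turns on for a single uncertified example $i$. The next step switches off every neuron of the block that is positive somewhere on $B_i(\eps_t)$. The common zero set of the remaining neurons is a box only slightly larger than $B_i(\eps_t)$, so the match unit now certifies example $i$ and affects no other. From then on, example $i$ has a very small gradient. It barely disturbs the other blocks, but because of the factor $A$ it still keeps its own block ahead of the growing radius. The rest of this section makes this precise, and the lemmas are proved in Appendix~\ref{ap:lemmas}.

\subsection{Properties of the Initialization}
Let $G_{ri}(s)$ be the value of $\ol g_{ri}$ at the initial parameters and radius $s$. Define
\[
\omega=\frac{\gamma\delta}{96n^3k},\qquad \beta=\frac{\omega}{16},\qquad U=\log\frac{5dnT\eta}{\beta}.
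\]
The first lemma shows that the trigger units turn on early in the schedule, at well separated radii.
\begin{lemma}
\label{lem:init}
With probability at least $1-\delta$, the following hold at initialization.
\begin{enumerate}
\item[(a)] For every $\bv\in\{\pm\e_1,\dots,\pm\e_d\}$ and every interval $J\subseteq[-3,3]$ of length $\gamma/4$, each block has a neuron with $\w=\bv$ and $c\in J$.
\item[(b)] Each block has at least $k/8$ neurons with $c\ge R/2$. Hence the slope of $G_{ri}$ lies in $[k/8,k]$.
\item[(c)] $G_{ri}(0)<\tau^-$ and $G_{ri}(\gamma/2)>\tau^+$ for all $r,i$. Hence a unique $\rho_{ri}\in(0,\gamma/2)$ satisfies $G_{ri}(\rho_{ri})=\tau_r$.
\item[(d)] $|\rho_{ri}-\rho_{rj}|>\omega$ for $i\ne j$, and $|\rho_{ri}-\rho_{r'i}|>\omega$ for $r\ne r'$.
\end{enumerate}
\end{lemma}
We condition on this event. The remaining argument is deterministic.

\subsection{Assignment of Examples to Blocks}
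A \emph{push of size $\pi\ge0$} on a neuron is an update $(\w,c)\leftarrow(\w,c)-\pi(\x,1)$ with $\x\in[0,2]^d$. A gradient step through an upper bound is a push, with $\x=\x_i+\eps_t\sign(\w)$. At any point $\x'\in[0,2]^d$, a push lowers the pre-activation by
\begin{equation}
\pi(\x^\top\x'+1)\in[\pi,\,5d\pi].
\label{eq:push}
\end{equation}
It therefore lowers all upper and lower bounds of the neuron, at any fixed radius $s\le\eps$, by amounts in this range.

For $a_r=y_i$, we say that block $r$ \emph{fires} on example $i$ at step $t$ if $i\in I_t$ and backpropagation uses $\sigma'(\ol g_{ri}(t)-\tau_r)=1$. At first, all examples are \emph{waiting} and all blocks are \emph{free}. If a free block $r$ fires on a waiting example $i$ at step $t$, then $i$ \emph{claims} $r$. From time $t+1$ on, $i$ is an \emph{owner} of $r$, $i$ is no longer waiting, and $r$ is no longer free. We will prove the following statement $H(t)$ by induction.
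\begin{itemize}
\item[(H1)] No two claims made before time $t$ share an example or a block.
\item[(H2)] For all $r,j$: if $a_r\ne y_j$, then $b<\ul g_{rj}(t)<\tau_r$; if $j$ does not own $r$, then $\ol g_{rj}(t)>b$; and if $r$ is not free, then $\ol g_{rj}(t)<\tau_r$.
\item[(H3)] Every owner $i$ has $\ul u_i(t)\ge U$.
\end{itemize}
Under $H(t)$, the only terms of \eqref{eq:u} with nonzero value or derivative are the trigger units of free blocks with $a_r=y_i$ and the match unit of the block that $i$ owns. In particular, a waiting example has $\ul u_i\le0$ and $p_i\ge1/2$. Step $t$ thus consists of pushes of three kinds:
\begin{itemize}
\item \emph{claim pushes} of size $\eta p_i\ge\eta/2$, when a free block fires on a waiting example $i$;
\item \emph{stray pushes} of size $\eta p_i\le\eta e^{-U}$, when a free block fires on an owner $i$;
\item \emph{tracking pushes} of size $\eta Ap_i$, from an owner $i\in I_t$ to its own block.
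\end{itemize}
In each case, all neurons of the block with a positive upper bound on $i$ are pushed, and none with a negative one. By \eqref{eq:push}, the stray pushes of the first $T$ steps lower any pre-activation on $[0,2]^d$ by at most
\begin{equation}
5d\cdot nT\cdot\eta e^{-U}=\beta.
\label{eq:stray}
\end{equation}
This is too small to close the gaps in Lemma~\ref{lem:init}(d), so claims do not collide.
\begin{lemma}
\label{lem:claims}
Suppose $H(0),\dots,H(t)$ hold. Then (H1) holds at time $t+1$. If some example is waiting at time $t$, then $\eps_t<\gamma$, and hence $t<T$.
\end{lemma}
Next, a block has neurons with thresholds just outside the ball of its owner. These have hardly moved, and they keep the match unit off on all other examples.
\begin{lemma}
\label{lem:blocks}
Suppose $H(0),\dots,H(t)$ hold. Then (H2) holds at time $t+1$. Moreover, at time $t+1$ every neuron that is positive somewhere on $[0,2]^d$ has $\|\w\|_1\le19d$.
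\end{lemma}

\subsection{Convergence of the IBP Robust Loss}
It remains to show that certificates survive the growth of the radius. Whenever the margin of an owner comes close to $U$, one tracking step recovers at least as much as the schedule can remove in $E$ steps.
\begin{lemma}
\label{lem:track}
Suppose $H(0),\dots,H(t)$ hold. Then (H3) holds at time $t+1$.
\end{lemma}

\subsection{Proving the Main Theorem}
At time $0$ there are no claims, and (H2) follows from Lemma~\ref{lem:init}(b,c). By Lemmas~\ref{lem:claims}--\ref{lem:track}, $H(t)$ holds for all $t$. If $\eps_t\ge\gamma$, every example is an owner by Lemma~\ref{lem:claims}. Hence $\ul u_i(t)\ge U>0$ for all $i$, and
\[
\ol L(t)\le ne^{-U}=\frac{\beta}{5dT\eta}\le\frac1{2T}.
\]
This proves Theorem~\ref{thm:main}.\qed

\medskip
The step size needs to be large only relative to the scale of the first layer. Rescaling gives a version for end-to-end training, proved in Appendix~\ref{ap:all}.
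\begin{corollary}
\label{cor:all}
Fix an initialization in the event of Lemma~\ref{lem:init}, a schedule, a batch sequence and a horizon $T'\ge T$. View \eqref{eq:network} as a fully connected network, and insert any number of identity-initialized ReLU layers before the output. Multiply the first-layer parameters by $\alpha$, divide the second-layer weights by $\alpha$, and train all parameters with the common step size $\alpha^2\eta$. For all sufficiently small $\alpha>0$, we have $\ol L(t)\le1/T$ and zero certified error for $T\le t\le T'$.
\end{corollary}
The width and the number of steps do not depend on $\alpha$. We give no quantitative bound on $\alpha$, and the upper layers move very little in this regime.

\section{The Role of Scheduling and Feature Learning}
We now turn to standard Gaussian initialization and to fixed features. The proofs are in Appendix~\ref{ap:other}. The experiments in~\cite{wang} found that training at a large constant radius ends near random guessing. The next theorem gives a mechanism for this at every depth.
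\begin{theorem}[Collapse without Warm-up]
\label{thm:collapse}
Let Assumption~\ref{asp:range} hold and let $0<s\le\eps$. Consider any feedforward ReLU network whose $m$ first-layer neurons have standard Gaussian weights, with biases that are standard Gaussian, zero or absent. Train the first layer on the IBP loss by gradient flow, or by gradient descent with any batches and step sizes, using nondecreasing radii $\eps_t\le\eps$. The other layers may be set and updated arbitrarily. With probability at least $1-mne^{-s^2d/120}$, the following holds. If at some time $\eps_t\ge s$ and every first-layer neuron is within $\ell_2$ distance $s\sqrt d/5$ of its initialization, then from that time on no two examples with different labels are certified simultaneously.
\end{theorem}
For a constant radius, the hypothesis holds at time $0$ with $s=\eps$. A warm-up can avoid the collapse, even in the original model of~\cite{wang}.
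\begin{theorem}[Convergence with Warm-up]
\label{thm:linear}
Let $f(\x)=m^{-1/2}\sum_{r=1}^ma_r\sigma(\w_r^\top\x)$, with fixed uniform signs $a_r$ and $\w_r(0)\sim\mathcal N(0,\mathbf I)$. Suppose a unit vector $\bv$ satisfies $y_i\bv^\top\x_i-\eps\|\bv\|_1\ge\mu$ for all $i$, where $0<\mu\le1$. Let $m\ge Cn^2d/(\delta\mu)^2$ and $T\ge192ndm^4/\mu^4$. Run gradient flow on $\ol L$, with $\eps_t$ zero on $[0,T]$, linear on $[T,2T]$, and equal to $\eps$ afterwards. With probability at least $1-\delta$, all examples are certified at radius $\eps_t$ for all $t\ge T$.
\end{theorem}
For instance, take $\eps=1/5$ and give opposite labels to $(1,\dots,1,\frac12,\dots,\frac12)$ and $(\frac12,\dots,\frac12,1,\dots,1)$, each split into equal halves. Theorem~\ref{thm:linear} applies with $\mu=1/20$. Without the warm-up, the same network fails with probability at least $1-2me^{-d/3000}$.

Finally, Theorem~\ref{thm:main} cannot be obtained by training only the last layer, however the other layers are designed.
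\begin{theorem}[Fixed Features Need Exponential Width]
\label{thm:frozen}
Let $n$ be even and $d\ge16n^2$. There is a random dataset satisfying Assumptions~\ref{asp:range} and~\ref{asp:sep}, with $\eps=1/5$ and $\gamma=1/10$, that has the following property. For any functions $\phi_1,\dots,\phi_M$ independent of the data, the probability that interval bounds certify some classifier $a_0+\sum_qa_q\phi_q$ on all examples is at most $4M2^{-n}$. This holds even if the exact range of each $\phi_q$ on each ball is used.
\end{theorem}

\section{Conclusion}
We have shown that gradient descent on the IBP loss can certify any separated training set, up to the optimal radius, with polynomial width and time. Neither the looseness of interval bounds nor the nonconvexity of the loss is by itself a barrier to fitting the data. The result relies on a designed initialization and on steps that are large relative to the first layer. The trained network memorizes its examples, and we make no claim about test error. It remains open whether a standard initialization with a warm-up reaches the optimal radius on arbitrary data in polynomial time.

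\begin{thebibliography}{99}\small
\bibitem{abbe} E. Abbe, P. Kamath, E. Malach, C. Sandon, N. Srebro. On the power of differentiable learning versus PAC and SQ learning. NeurIPS, 2021.
\bibitem{baader} M. Baader, M. Mirman, M. Vechev. Universal approximation with certified networks. ICLR, 2020.
\bibitem{brutzkus} A. Brutzkus, A. Globerson, E. Malach, S. Shalev-Shwartz. SGD learns over-parameterized networks that provably generalize on linearly separable data. ICLR, 2018.
\bibitem{du} S. Du, X. Zhai, B. P\'oczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. ICLR, 2019.
\bibitem{egosi} A. Egosi, G. Yehudai, O. Shamir. Logarithmic width suffices for robust memorization. arXiv:2502.11162, 2025.
\bibitem{feng} S. Feng, F. Tram\`er. Privacy backdoors: Stealing data with corrupted pretrained models. arXiv:2404.00473, 2024.
\bibitem{fowl} L. Fowl et al. Robbing the Fed: Directly obtaining private data in federated learning with modified models. ICLR, 2022.
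\bibitem{gao} R. Gao et al. Convergence of adversarial training in overparametrized neural networks. NeurIPS, 2019.
\bibitem{gowal} S. Gowal et al. On the effectiveness of interval bound propagation for training verifiably robust models. arXiv:1810.12715, 2018.
\bibitem{ji} Z. Ji, M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. ICLR, 2020.
\bibitem{kim} Y. Kim, C. Moon, C. Yun. The cost of robustness: Tighter bounds on parameter complexity for robust memorization in ReLU nets. arXiv:2510.24643, 2025.
\bibitem{mao} Y. Mao, M. N. M\"uller, M. Fischer, M. Vechev. Understanding certified training with interval bound propagation. ICLR, 2024.
\bibitem{mirman21} M. Mirman, M. Baader, M. Vechev. The fundamental limits of interval arithmetic for neural networks. arXiv:2112.05235, 2021.
\bibitem{mirman18} M. Mirman, T. Gehr, M. Vechev. Differentiable abstract interpretation for provably robust neural networks. ICML, 2018.
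\bibitem{mvv} K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. Combinatorica, 1987.
\bibitem{shi} Z. Shi, Y. Wang, H. Zhang, J. Yi, C.-J. Hsieh. Fast certified robust training with short warmup. NeurIPS, 2021.
\bibitem{szegedy} C. Szegedy et al. Intriguing properties of neural networks. ICLR, 2014.
\bibitem{valiant} L. Valiant. A theory of the learnable. Communications of the ACM, 1984.
\bibitem{wang} Y. Wang, Z. Shi, Q. Gu, C.-J. Hsieh. On the convergence of certified robust training with interval bound propagation. ICLR, 2022.
\bibitem{wangz} Z. Wang, A. Albarghouthi, G. Prakriya, S. Jha. Interval universal approximation for neural networks. POPL, 2022.
\bibitem{yang} Y.-Y. Yang et al. A closer look at accuracy vs.\ robustness. NeurIPS, 2020.
\bibitem{yehudai} G. Yehudai, O. Shamir. On the power and limitations of random features for understanding neural networks. NeurIPS, 2019.
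\bibitem{zhangb} B. Zhang, D. Jiang, D. He, L. Wang. Boosting the certified robustness of L-infinity distance nets. ICLR, 2022.
\bibitem{zhangy} Y. Zhang et al. Over-parameterized adversarial training: An analysis overcoming the curse of dimensionality. NeurIPS, 2020.
\end{thebibliography}

\appendix
\section{Proof of Lemmas}
\label{ap:lemmas}
The hypotheses of Theorem~\ref{thm:main} imply
\begin{equation}
A\ge\frac{600d^2nkE}{\beta}\ge19n,\qquad \frac ET\le\frac\omega2,\qquad Ab\ge U+nk+2.
\label{eq:params}
\end{equation}
The first two follow by substitution. For the third, $k\ge1/\gamma$ gives $U\le\log(\eta T)+7680dn^4k^2/\delta$, whereas $Ab\ge\log(\eta T)+250000d^2n^4k^2/\delta$.

\subsection{Proof of Lemma~\ref{lem:init}}
\begin{proof}
For (a), cover $[-3,3]$ by $O(1/\gamma)$ consecutive cells of length $\gamma/8$. Every $J$ contains a cell. A neuron has a given direction and a bias in a given cell with probability $\gamma/(32dR)$. So (a) fails with probability $O(nd/\gamma)\exp(-k\gamma/(32dR))$.

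For (b), each neuron has $c\ge R/2$ with probability $1/4$. By Hoeffding's inequality, (b) fails with probability at most $2ne^{-k/32}$.

For (c), note that $\mathbb E_c\,\sigma(z+c)=(R+z)^2/(4R)$ for $|z|\le R$. For $s\le1$, $G_{ri}(s)$ is therefore a sum of $k$ independent terms in $[0,2R]$, each with mean
\[
\frac R4+\frac s2+\frac{s^2+\|\x_i\|_2^2/d}{4R}.
\]
This is at most $R/4+\gamma/16$ at $s=0$, and at least $R/4+\gamma/4$ at $s=\gamma/2$. So (c) holds unless one of $4n^2$ sums deviates from its mean by $k\gamma/32$, which has probability at most $8n^2\exp(-k\gamma^2/(2048R^2))$. By the choice of $k$, the event $\mathcal E$ that (a)--(c) hold has probability at least $1-\delta/2$.

For (d), condition on a first layer in $\mathcal E$. The threshold $\tau_r$ is uniform on an interval of length $k\gamma/16$, and $G_{ri}$ has slope at most $k$. Hence $\rho_{ri}$ has density at most $16/\gamma$. Thresholds of different blocks are independent, so for $r\ne r'$,
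\[
\Pr(|\rho_{ri}-\rho_{r'i}|\le\omega,\ \mathcal E)\le32\omega/\gamma\le16k\omega/\gamma.
\]
For $i\ne j$, let $Z(s)=G_{ri}(s)-G_{rj}(s)$. If $|\rho_{ri}-\rho_{rj}|\le\omega$, then $|Z(\rho_{ri})|\le k\omega$. The density bound gives
\begin{equation}
\Pr(|\rho_{ri}-\rho_{rj}|\le\omega,\ \mathcal E)\le\frac{16}\gamma\int_0^{\gamma/2}\Pr(|Z(s)|\le k\omega,\ \mathcal E)\,ds.
\label{eq:isolate}
\end{equation}
Fix $s$, and choose a signed basis vector $\bv$ with $\lambda:=\bv^\top(\x_i-\x_j)\ge\gamma$. Call a neuron \emph{splitting} if $\w=\bv$ and $\bv^\top\x_i+c+s\in(0,\lambda)$. On $\mathcal E$, block $r$ has a splitting neuron by (a). We may therefore replace $\mathcal E$ in the integrand by the event that one exists. Condition on the index of the first splitting neuron and on all other neurons. The contribution of this neuron to $Z(s)$ is then uniform on $(0,\lambda)$. So the integrand is at most $2k\omega/\gamma$, and \eqref{eq:isolate} is at most $16k\omega/\gamma$.

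There are at most $3n^3$ pairs in (d), and $3n^3\cdot16k\omega/\gamma=\delta/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:claims}}
\begin{proof}
Suppose that at time $t$ example $i$ is waiting and block $r$ is free, with $a_r=y_i$. We first show that
\begin{equation}
\eps_t\le\rho_{ri}+\omega.
\label{eq:window}
\end{equation}
Otherwise, let $t_1\le\min(t,T)$ be the first time with $\eps_{t_1}>\rho_{ri}+\omega$. Since $E/T\le\omega/2$, we have $t_1>E$, and each of the $E$ steps before $t_1$ has radius above $\rho_{ri}+\omega/2$. One of these steps, say $t'$, has $i\in I_{t'}$. Block $r$ has received only stray pushes by then, so \eqref{eq:stray} and Lemma~\ref{lem:init}(b) give
\[
\ol g_{ri}(t')\ge G_{ri}(\eps_{t'})-k\beta>\tau_r+\frac k8\cdot\frac\omega2-k\beta=\tau_r.
\]
Thus $i$ claims $r$ at step $t'<t$, a contradiction.

If $i$ claims $r$ at step $t$, then also $G_{ri}(\eps_t)\ge\ol g_{ri}(t)\ge\tau_r$, because pushes only lower the bounds. Hence $\rho_{ri}\in[\eps_t-\omega,\eps_t]$. By Lemma~\ref{lem:init}(d), two claims at step $t$ share neither an example nor a block. By definition they share none with earlier claims, which proves (H1).

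Finally, there are $n$ blocks of each sign. By (H1), a waiting example $i$ always has a free block with $a_r=y_i$. Then \eqref{eq:window} gives $\eps_t<\gamma/2+\omega<\gamma\le\eps$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:blocks}}
\begin{proof}
All updates so far are pushes, so $\ul g_{rj}(t+1)\le G_{rj}(0)<\tau_r$ for all $r,j$. For the other inequalities we distinguish two cases.

\emph{Block $r$ is free at time $t+1$.} Let $\Pi(t')$ be the sum of $\eta p_i$ over all firings of this block before time $t'$. Each of its neurons has received pushes of total size at most $\Pi(t')$, and one step increases $\Pi$ by at most $n\eta e^{-U}\le1$. We show by induction that $\Pi\le9$.

If $\Pi(t')\le9$, the neurons in Lemma~\ref{lem:init}(b) still have pre-activation at least $R/2-2-45d\ge3$ on $[0,2]^d$. They have therefore taken part in every push, and for every $i$,
\[
\ol g_{ri}(t')\le G_{ri}(\eps_{t'})-\frac k8\Pi(t')<\tau_r+k-\frac k8\Pi(t').
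\]
So the block cannot fire when $\Pi(t')\ge8$, which completes the induction. In particular, $\ol g_{rj}(t+1)\ge\ul g_{rj}(t+1)\ge3>b$ for all $j$.

\emph{Block $r$ was claimed by $i$ at step $t_i\le t$.} By Lemma~\ref{lem:claims}, $i$ is its only owner and $t_i<T$. Initial pre-activations on $[0,2]^d$ are at most $R+2<\eta/2$. So every neuron that received the claim push is negative on $[0,2]^d$ from then on. Every other neuron had a nonpositive upper bound on $i$ at time $t_i$. By \eqref{eq:stray}, its initial pre-activation was at most $\beta$ at $\x_i$, and hence at most $3$ on $[0,2]^d$. This gives $\ol g_{rj}(t+1)\le3k<\tau_r$ for all $j$.

Now let $j\ne i$ and $s=\eps_{t+1}$. Choose a signed basis vector $\bv$ with $\bv^\top(\x_j-\x_i)=\|\x_j-\x_i\|_\infty$. By Lemma~\ref{lem:init}(a), block $r$ has a neuron with initial parameters $(\bv,c)$ such that
\[
-\gamma/2\le\bv^\top\x_i+c+s\le-\gamma/4.
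\]
The radius is nondecreasing, so the upper bound of this neuron on $i$ has been negative at all times so far. It has therefore received only stray pushes, all in steps up to $t_i$. By \eqref{eq:stray} and Assumption~\ref{asp:sep}, its upper bound on $j$ at time $t+1$ is at least
\[
\|\x_j-\x_i\|_\infty-\gamma/2-\beta\ge\gamma/2-\beta>b.
\]
If $y_j\ne y_i$, its lower bound on $j$ is at least $\|\x_j-\x_i\|_\infty-2s-\gamma/2-\beta\ge\gamma/2-\beta>b$. This proves (H2).

In both cases, a neuron that is still positive somewhere on $[0,2]^d$ has received pushes of total size at most $9$. Its weight vector thus satisfies $\|\w\|_1\le1+18d\le19d$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:track}}
\begin{proof}
Let $i$ claim block $r$ at step $t_i\le t$. For parameters $\theta$ and a radius $s\le\eps$, define
\[
F(\theta,s)=A\,\sigma(b-\ol g_{ri})-\sum_{r':\,a_{r'}=y_i}\sigma(\ol g_{r'i}-\tau_{r'}).
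\]
By (H2) and Lemma~\ref{lem:blocks}, $\ul u_i(t')=F(\theta(t'),\eps_{t'})$ for $t_i<t'\le t+1$. Pushes never decrease $F$. Along the trajectory the sum over $r'$ is at most $nk$, since $\ol g_{r'i}\le G_{r'i}(0)+k$. By Lemma~\ref{lem:blocks}, $F(\theta(t+1),\cdot)$ is Lipschitz with constant $19dk(A+n)\le20dkA$.

Put $D=20dkAE/T\le1$. Let $t'$ be the last step up to $t$ with $i\in I_{t'}$, so that $t'\ge t_i$ and $t+1-t'\le E$. Then
\[
\ul u_i(t+1)\ge F(\theta(t+1),\eps_{t'})-D\ge F(\theta(t'+1),\eps_{t'})-D.
\]
It suffices to show that $F^+:=F(\theta(t'+1),\eps_{t'})\ge U+D$. There are three cases.

If $t'=t_i$, the claim makes $\ol g_{ri}=0$ at radius $\eps_{t'}$. So $F^+\ge Ab-nk\ge U+1$ by \eqref{eq:params}.

If $t'>t_i$ and $\ul u_i(t')\ge U+1$, then $F^+\ge U+1$ by monotonicity.

Otherwise $t'>t_i$, and (H3) gives $U\le\ul u_i(t')<U+1$. The first inequality implies $\ol g_{ri}(t')<b$. The second implies $A(b-\ol g_{ri}(t'))<U+1+nk\le Ab-1$, so $\ol g_{ri}(t')>1/A\ge D/A$. It also implies $p_i\ge e^{-U}/6$. By \eqref{eq:params}, each neuron of block $r$ with a positive upper bound on $i$ receives a push of size
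\[
\eta Ap_i\ge\frac{A\beta}{30dnT}\ge\frac{20dkE}{T}=\frac DA.
\]
Each positive term of $\ol g_{ri}$ thus either vanishes or drops by at least $D/A$. Since their sum exceeded $D/A$, it drops by at least $D/A$. Therefore $F^+\ge\ul u_i(t')+D\ge U+D$.
\end{proof}

\section{Proof of Other Results}
\label{ap:other}

\subsection{Necessity of Depth and Scheduling in Theorem~\ref{thm:main}}
\label{ap:xor}
Take the four points of $\{\frac12,1\}^2$ with XOR labels, $\eps=1/5$ and $\gamma=1/10$.

Consider a neuron $(\w,c)$ of a two-layer network. Its pre-activations are $z\pm h$ on one class and $z\pm h'$ on the other, where $0\le h,h'\le\|\w\|_1/4\le2\eps\|\w\|_1$. Hence $z\pm h-\eps\|\w\|_1\le z\pm h'+\eps\|\w\|_1$ with matching signs, and likewise with $h$ and $h'$ exchanged. Whatever its output weight, the neuron contributes at most $0$ to $\sum_i\ul u_i$, and an output bias contributes $0$. So no two-layer ReLU network is certified on all four points.

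Now train the network of Theorem~\ref{thm:main} with full batches and $\eps_t\equiv\eps$. At step $0$, each block fires on both examples of its class, and every neuron that is positive somewhere on either ball is switched off. Each remaining neuron depends on one coordinate, and both values of that coordinate occur in each class. Almost surely, it is therefore negative on all four balls. From then on the gradient is zero, and $\ul u_i=nAb-nAb=0$ for all $i$.

\subsection{Proof of Corollary~\ref{cor:all}}
\label{ap:all}
\begin{proof}
The identity layers and the rescaling leave $\ul u_i$ unchanged. In terms of the unscaled parameters, the step size is $\eta$ for the first layer, $\alpha^4\eta$ for the second-layer weights, and $\alpha^2\eta$ for the rest. Gradients are bounded on bounded sets. So the unscaled iterates up to time $T'$ are bounded uniformly in $\alpha\le1$, and the upper layers tend to their initial values as $\alpha\to0$.

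Suppose that $\ol L(t)>1/T$ for some $t\in[T,T']$ along a sequence $\alpha\to0$. Pass to a subsequence along which this $t$ and all ReLU derivatives are constant, and all iterates and all values of $\sign(\w_{rq})$ converge. The first-layer gradient is a continuous function of the parameters, the ReLU derivatives and these signs. Hence the limit is a run of \eqref{eq:gd} for some choices of $\sigma'(0)\in\{0,1\}$ and $\sign(0)\in[-1,1]$. This run has $\ol L(t)\ge1/T$, contradicting Theorem~\ref{thm:main}. Finally, $\ol L\le1/T<\log2$ implies that every example is certified.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:collapse}}
\begin{proof}
The lower bound $\w^\top\x_i+c-s\|\w\|_1$ is $\sqrt{5d}$-Lipschitz in $(\w,c)$, and its mean at initialization is $-sd\sqrt{2/\pi}\le-0.79sd$. By Gaussian concentration, it exceeds $-sd/2$ with probability at most $\exp(-(0.29sd)^2/(10d))\le e^{-s^2d/120}$. Exclude this event for all $mn$ pairs. A displacement of $s\sqrt d/5$ changes the bound by less than $sd/2$. So at the time in the statement, all first-layer lower bounds are negative.

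While this is so, the gradient reaches the first layer only through its upper bounds. In IBP, the upper bounds and the negated lower bounds of a layer have nonnegative derivatives with respect to those of the previous layer. Hence the derivative of the loss with respect to each upper bound is nonnegative. Every first-layer update therefore decreases the weights and biases coordinatewise. The balls lie in the nonnegative orthant and the radius does not decrease, so all lower bounds stay negative.

Consequently, the first-layer output box of every example contains the zero vector. Let $\Phi$ be the function computed by the remaining layers. Soundness of IBP gives $\ul u_i\le y_i\Phi(\mathbf 0)$ for all $i$, and this cannot be positive for both labels.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}
\begin{proof}
Here $\ul u_i=m^{-1/2}\sum_ry_ia_r\sigma(z_{ri})$, with $z_{ri}=\w_r^\top\x_i-y_ia_r\eps_t\|\w_r\|_1$. A gradient flow is an absolutely continuous curve with $\dot\W=\sum_ip_i\nabla\ul u_i$ almost everywhere, for any choices of $\sigma'(0)\in[0,1]$ and $\sign(0)\in[-1,1]$. The chain rule holds almost everywhere, since an absolutely continuous function has zero derivative at almost every point of its zero set. Write $\|\cdot\|$ for the Frobenius norm and $Q=\sum_ip_i$. From $p_i=1-e^{-l(\ul u_i)}$ we get $Q\ge\min(\ol L,1)/2$.

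Let $N=\min_i|\{r:z_{ri}>0\}|$. The matrix with rows $a_r\bv/\sqrt m$ has unit norm, and its inner product with each $\nabla\ul u_i$ is at least $\mu N/m$. Therefore
\begin{equation}
\|\dot\W\|\ge\frac{\mu NQ}m,\qquad \frac{d\ol L}{dt}\le-\|\dot\W\|^2+\dot\eps_t\,Q\sqrt d\,\|\W\|.
\label{eq:flow}
\end{equation}
By Markov's and Hoeffding's inequalities, three properties hold with probability at least $1-\delta$: $\ol L(0)\le L_0:=6n\sqrt d/\delta$; $\|\W(0)\|^2\le3md/\delta$; and for each $i$, at least $m/3$ neurons have $\w_r(0)^\top\x_i\ge\|\x_i\|_2/4$.

First let $t\le T$. While $\|\W-\W(0)\|\le\sqrt m/16$, at most $m/16$ neurons have moved by $1/4$ or more, so $N\ge m/4$. While also $\ol L\ge1/4$, \eqref{eq:flow} gives $\|\dot\W\|\ge\mu/32$ and $-d\ol L/dt\ge\mu\|\dot\W\|/32$. This phase has path length at most $32L_0/\mu<\sqrt m/16$ and duration at most $1024L_0/\mu^2\le T$. Hence $\ol L(T)\le1/4$.

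By homogeneity, $d\|\W\|^2/dt=2\sum_ip_i\ul u_i\le n$, so $\|\W\|^2\le3nT$ on $[0,2T]$. Whenever $1/4\le\ol L\le1/2$, all $\ul u_i$ are positive, so $N\ge1$, and also $Q\ge1/8$. Then \eqref{eq:flow} gives
\[
\frac{d\ol L}{dt}\le Q\Big(-\frac{\mu^2}{8m^2}+\sqrt{\frac{3nd}T}\Big)\le0.
\]
Thus $\ol L(t)\le1/4<\log2$ for all $t\ge T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:frozen}}
\begin{proof}
Let $n=2N$, and draw a uniformly random injection $\iota:[N]^2\to[d]$. Positive example $i$ equals $1$ on the coordinates $\iota(i,\cdot)$. Negative example $j$ equals $1/2$ on the coordinates $\iota(\cdot,j)$. All other entries are $3/4$. These two examples differ by $1/2$ at coordinate $\iota(i,j)$, and examples of the same class are at distance $1/4$. So both assumptions hold.

Let $V=\{0.6,0.9\}^d$. For $S\subseteq[d]$, let $V_S^+$ and $V_S^-$ be the subcubes of $V$ on which all coordinates in $S$ equal $0.9$ and $0.6$, respectively. The ball of positive example $i$ contains $V^+_{\iota(i,\cdot)}$, and that of negative example $j$ contains $V^-_{\iota(\cdot,j)}$. For a function $\phi$, let $\lambda_i$ be its minimum on the former subcube and $\nu_j$ its maximum on the latter.

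Suppose all examples are certified. Summing the $n$ certificates cancels $a_0$ and shows that some $\phi\in\{\pm\phi_1,\dots,\pm\phi_M\}$ has $\sum_i\lambda_i>\sum_j\nu_j$. After sorting both lists, some entry of the first exceeds the entry of the second with the same rank. Hence either at least $N/2$ of the $\nu_j$ are below $\max_i\lambda_i$, or at least $N/2$ of the $\lambda_i$ are above $\min_j\nu_j$.

Fix $\phi$ and consider the first event; the second is symmetric. Let $S$ maximize $\min_{V_S^+}\phi$ among sets of size $N$. This set does not depend on the data. If $\nu_j<\max_i\lambda_i$, then $V^-_{\iota(\cdot,j)}$ is disjoint from $V_S^+$, so $\iota(\cdot,j)$ meets $S$. The sets $\iota(\cdot,j)$ are disjoint, so at least $N/2$ elements of $S$ lie in the image of $\iota$. This has probability at most
\[
2^N(N^2/d)^{N/2}=(n/\sqrt d)^N\le2^{-n}.
\]
A union bound over the $2M$ functions and the two events completes the proof.
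\end{proof}

\end{document}
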